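# TRIAGE: Multiway Fusion of Uncertain Affinities with an Approximation Factor Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiway fusion seeks the cycle-consistent association closest to a matrix of pairwise affinities, with no two observations from one view fused together. We give a deterministic approximation algorithm for this problem when the universe size is not prescribed. For every fixed $\varepsilon>0$, it runs in polynomial time for any number of views and any affinities in $[0,1]$. Its factor is $3/2+\varepsilon$ for the entrywise $\ell_1$ objective and $18/11+\varepsilon$ for the squared Frobenius objective of MIXER. The two objectives have the same minimizers and coincide on binary affinities, where the best previous factor was $2+\varepsilon$. Under the Unique Games Conjecture, a factor below $2$ is NP-hard when arbitrary pairs may be forbidden, so the structure of views matters. The main step is a rounding rule with three modes (match, undecided and non-match) that never fuses a forbidden pair. The algorithm also returns a lower bound on the optimum that certifies its factor.

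**Index Terms:** Sensor fusion, data association, correlation clustering, approximation algorithms.

## I. Introduction

A robot that sees the same objects from many viewpoints must decide which detections belong together. Pairwise scores are noisy and often contradict one another. Two requirements help resolve the contradictions: associations must be transitive, and detections from a single view must remain distinct.

Lusk, Fathian and How [1] pose this task as a mixed-integer quadratic program (MIQP) on the raw affinities. Their MIXER algorithm solves a continuous relaxation, and their theorem concerns the feasibility of its local minima. Their experiments show that a small optimality gap goes with high matching accuracy. They do not bound that gap, which leaves open how close to the optimum an efficient algorithm can always get.

The best available answer treats distinctness as a collection of cannot-link constraints in correlation clustering. Cao and Xu [9] give a $(2+\varepsilon)$-approximation for that problem. The factor $2$ is optimal under the Unique Games Conjecture, because arbitrary cannot-link constraints encode vertex cover [8]–[10].

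We show that multiway fusion escapes this barrier. Our algorithm, TRIAGE, solves a linear program (LP) over distinct clusters and rounds it in two ways. The second rounding sorts observations into three modes relative to a pivot. Matches join the pivot, non-matches stay out, and undecided observations follow a cluster drawn from the LP. One shared threshold sets all the modes, so an observation can be added only when everything that conflicts with it is excluded.

Our contributions are:

- A deterministic approximation algorithm for multiway fusion, with factor $3/2+\varepsilon$ for the $\ell_1$ objective and $18/11+\varepsilon$ for the squared Frobenius objective.
- A polynomial-time approximation scheme for the cluster LP with distinctness constraints, including a dual lower bound.
- A rounding theorem with factors $3/2$ and $18/11$ that holds for arbitrary cannot-link constraints. Its proof needs no computer assistance.

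### A. Related Work

**Multiway association.** Existing methods use spectral relaxation [2], convex relaxation [3], matrix factorization [4] and graph clustering [5]. Recovery guarantees such as that of [3] assume a noise model. Our guarantee holds for every input.

**Correlation clustering.** With one observation per view and binary affinities, multiway fusion is correlation clustering [6]. Cao et al. [12] introduced the cluster LP for that problem and showed that its integrality gap is at least $4/3$. García-Soriano and Schohn [13] obtained a factor of $1.387$ using approximate dual separation. A recent preprint [14] reaches and passes $4/3$. These guarantees concern the unconstrained problem.

**Constrained clustering.** Table I lists the guarantees that apply to distinctness. The closest result to our rounding theorem is by Kalavas, Kipouridis and Varma [11], who obtain a factor of about $1.92$ if a near-optimal solution of the constrained cluster LP is supplied. For arbitrary constraints, the hardness results above obstruct computing such a solution.

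**Techniques.** Combining a cluster-based rounding with a pivot-based rounding, and the form of the resulting budgets, come from [15] and [12]. The cluster-based rounding goes back to [19]. Analysis by triples is from [16], nonlinear inclusion probabilities from [17], correlated pivoting from [18], and deterministic pivoting from [7]. Solving the cluster LP by approximate dual separation follows [13]. The new ingredients are the conflict-free pivot rule, its analysis, and a separation routine that respects views.

*Table I. Guarantees for binary affinities, where the two objectives agree.*

| Method | Forbidden pairs | Factor |
|---|---|---|
| MIXER [1] | within views | none stated |
| van Zuylen and Williamson [7] | arbitrary | $3$ |
| Azizeddin et al. [8] | arbitrary | below $16/7$ |
| Cao and Xu [9] | arbitrary | $2+\varepsilon$ |
| Kalavas et al. [11] | arbitrary | about $1.92$, given an LP solution |
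| Theorem 3 | arbitrary | $3/2$, given an LP solution |
| TRIAGE | within views | $3/2+\varepsilon$ |

## II. Problem Formulation

Let $V$ be a set of $m$ observations, partitioned into views $V_1,\dots,V_n$. The input is a symmetric rational matrix $S\in[0,1]^{m\times m}$. We write $s_e$ for the affinity of an unordered pair $e$ of different observations.

**Constraints.** Two different observations *conflict* if they lie in the same view. A set is *distinct* if it contains no conflicting pair. A *fusion* is a partition of $V$ into any number of distinct sets.

A fusion has a membership matrix $U\in\{0,1\}^{m\times m}$, padded with zero columns. These are exactly the matrices that satisfy the one-to-one and distinctness constraints of [1] when the universe size is unknown. The association matrix $UU^\top$ is cycle consistent.

**Optimization problem.** Fix $r\in\{1,2\}$ and put $\alpha_e=s_e^r$ and $\beta_e=(1-s_e)^r$. We minimize

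$$
\operatorname{cost}_r(U)=\sum_{e\text{ separated}}\alpha_e+\sum_{e\text{ fused}}\beta_e \tag{1}
$$

over fusions, and call the minimum $\mathrm{OPT}_r$. Note that

$$
\sum_{u,v}\big|(UU^\top-S)_{uv}\big|^r=2\operatorname{cost}_r(U)+\sum_v(1-S_{vv})^r .
$$

The last term is a nonnegative constant. An approximation factor for (1) therefore also holds for the entrywise $\ell_1$ distance when $r=1$, and for the MIQP objective $\|UU^\top-S\|_F^2$ when $r=2$.

**Remark 1 (The two objectives).** We have $\operatorname{cost}_1=\operatorname{cost}_2+\sum_e s_e(1-s_e)$. The minimizers are thus the same, but a given factor is a stronger statement for $r=2$. If the affinities are match probabilities, $\operatorname{cost}_1$ is the expected number of wrongly decided pairs.

## III. Linear Relaxation and Algorithm

Our main result uses the constants $\rho_1=3/2$ and $\rho_2=18/11$.

**Theorem 1.** *Fix $\varepsilon>0$ and $r\in\{1,2\}$. A deterministic polynomial-time algorithm returns, for any views and affinities, a fusion $U$ and a number $L$ such that*

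$$
L\le \mathrm{OPT}_r\le\operatorname{cost}_r(U)\le(\rho_r+\varepsilon)L .
$$

**Relaxed formulation.** Let $\partial C$ be the set of pairs with exactly one endpoint in $C$, and define

$$
c(C)=\sum_{e\subseteq C}\beta_e+\frac12\sum_{e\in\partial C}\alpha_e .
$$

The cost of a fusion is the sum of $c$ over its clusters. With one variable for each nonempty distinct set, we obtain the relaxation

$$
\underset{z\ge0}{\text{minimize}}\quad \operatorname{val}(z)=\sum_C c(C)z_C
\qquad\text{subject to}\quad \sum_{C\ni v}z_C=1\quad(v\in V). \tag{2}
$$

Write $q(C)=\sum_{v\in C}q_v$. The dual maximizes $q(V)$ over $q\in\mathbb R^V$, subject to $q(C)\le c(C)$ for all distinct $C$.

**Theorem 2.** *For fixed $\varepsilon>0$, one can compute in deterministic polynomial time a feasible $z$ for (2), of polynomial support, and a dual feasible $q$ with $\operatorname{val}(z)\le(1+\varepsilon)q(V)$.*

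*Proof.* See Appendix A. ∎

The rounding step does not depend on the structure of the conflicts.

**Theorem 3.** *Let the conflicting pairs form any graph on $V$. Given a feasible rational $z$ for (2), listed by its support, one can compute in deterministic polynomial time a fusion $U$ with $\operatorname{cost}_r(U)\le\rho_r\operatorname{val}(z)$.*

*Proof.* See Appendix B. ∎

Theorem 1 follows by applying Theorem 2 with $\varepsilon/2$, rounding with Theorem 3, and setting $L=q(V)$.

**Three modes of association.** For feasible $z$, put

$$
y_{uv}=\sum_{C\ni u,v}z_C,\qquad x_{uv}=1-y_{uv}.
$$

Then $x_{uu}=0$ and $\operatorname{val}(z)=\sum_e(\alpha_ex_e+\beta_ey_e)$. We call $x_e$ the *distance* of $e$. A pair is *short* if $x_e<1/2$ and *long* otherwise. Define

$$
G(x)=\frac{3x}{1+x},\qquad F(x)=xG(x),\qquad p(x)=\max\{0,1-F(x)\},
$$

$$
g(x)=\begin{cases}G(x),&0\le x<1/2,\\ p(x)/(1-x),&1/2\le x<1,\\ 0,&x=1.\end{cases}
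$$

Take a pivot $u$, a set $C\ni u$ in the support of $z$, and a threshold $\tau\in[0,1)$. The set $K(u,C,\tau)$ is formed by classifying each $v\in V$:

- **Undecided:** if $\tau<g(x_{uv})$, include $v$ exactly when $v\in C$.
- **Match:** if $\tau\ge g(x_{uv})$ and $x_{uv}<1/2$, include $v$.
- **Non-match:** if $\tau\ge g(x_{uv})$ and $x_{uv}\ge1/2$, exclude $v$.

The pivot is always included. Lemma 3 shows that the set is always distinct.

**Algorithm.** Let $\lambda=1$ if $r=1$ and $\lambda=3/2$ if $r=2$. Each pair receives two budgets,

$$
b^{\rm I}_e=\frac{2x_e\alpha_e+y_e\beta_e}{1+x_e},\qquad
b^{\rm II}_e=\lambda\Big(2F(x_e)\alpha_e+\big(3-2F(x_e)\big)\beta_e\Big). \tag{3}
$$

For a budget $b$ and sets $K\subseteq R$, the *surplus* from removing $K$ as a cluster is

$$
\Delta^b_R(K)=\sum_{e\subseteq K}(b_e-\beta_e)+\sum_{e\subseteq R,\ e\in\partial K}(b_e-\alpha_e).
$$

> **Algorithm 1: TRIAGE**
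>
> 1. Compute $z$ and $q$ by Theorem 2.
> 2. Let $\mathcal K^{\rm I}$ be the support of $z$, and let $\mathcal K^{\rm II}$ consist of all sets $K(u,C,\tau)$.
> 3. For each $(\mathcal K,b)\in\{(\mathcal K^{\rm I},b^{\rm I}),(\mathcal K^{\rm II},b^{\rm II})\}$, build a fusion. Start with $R=V$ and repeat until $R$ is empty:
>    - Choose $K\in\mathcal K$ with $K\cap R\ne\emptyset$ and $\Delta_R^b(K\cap R)\ge0$.
>    - Make $K\cap R$ a cluster and delete it from $R$.
> 4. Return the cheaper fusion and $L=q(V)$.

The main task of the analysis is to prove that the choice in step 3 always exists.

**Computational complexity.** Step 1 takes time $m^{\operatorname{poly}(1/\varepsilon)}$ times a polynomial in the input length. For fixed $u$ and $C$, varying $\tau$ gives at most $m+1$ sets. The remaining steps are therefore polynomial in the input length and the size of $z$. No exponent depends on the number of views or objects.

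## IV. Extensions and Limits

**Tracklets.** When the observations are tracklets from one sensor, two of them conflict if their time intervals overlap. The conflict graph is then an interval graph, and hence chordal.

**Corollary 1.** *Theorem 1 holds whenever the conflict graph is chordal.*

*Proof.* Views are used only in Lemma 1, which we also prove for chordal graphs. ∎

**Must-link constraints.** If $y_{vw}=1$, then $v$ and $w$ lie in the same support sets and have the same distance to every pivot. Neither rounding separates them. Theorem 3 therefore bounds by $3/2$ the integrality gap of the cluster LP for correlation clustering with arbitrary must-link and cannot-link constraints.

**Limits.** Multiway fusion contains correlation clustering, so it has no polynomial-time approximation scheme unless P = NP [20]. By [12] and Theorem 3, the integrality gap of (2) lies between $4/3$ and $\rho_r$. We do not claim that either of our factors is optimal. The polynomial in Theorem 2 has large degree, and we report no experiments.

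## V. Conclusion

Multiway fusion with an unknown universe size can be approximated within $3/2+\varepsilon$ in $\ell_1$ distance and within $18/11+\varepsilon$ in squared Frobenius distance. Both factors lie below the barrier for general cannot-link constraints. That barrier comes from solving the cluster relaxation, since our rounding works for every conflict graph. The rounding also accepts any feasible LP solution, including one found by heuristic column generation. Whether conflicts raise the integrality gap above $4/3$ remains open.

## Appendix A. Solving the Relaxation

We use the cut decomposition of [21], made deterministic by the cut-norm algorithm of [22].

**Proposition 1 ([21], [22]).** *Fix $\delta>0$. Given a rational $D\in[-1,1]^{Z\times Z}$, one can find in deterministic polynomial time a matrix $\widehat D=\sum_{j=1}^{\ell}a_j\mathbf 1_{X_j}\mathbf 1_{Y_j}^\top$ with $\ell=O(\delta^{-2})$ such that*

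$$
|\mathbf 1_X^\top(D-\widehat D)\mathbf 1_Y|\le\delta|Z|^2\qquad\text{for all }X,Y\subseteq Z .
$$

**Lemma 1.** *Let $Z,X_1,\dots,X_\ell\subseteq V$, and give each observation a rational weight. With $m^{O(\ell)}$ arithmetic operations, one can find a minimum-weight distinct $C\subseteq Z$ for every attainable count vector $(|C\cap X_j|)_{j\le\ell}$. The same holds if the conflict graph is chordal.*

*Proof.* Process the views in order, selecting at most one element of $Z$ from each. Keep the lightest partial selection for each of the at most $(m+1)^\ell$ count vectors.

A chordal graph has an efficiently computable tree decomposition whose bags are cliques. A distinct set has at most one element in each bag. Run the dynamic program from the leaves, storing this element and the count vector of selected elements that occur only below the current bag. Subtrees are combined one at a time by adding count vectors. ∎

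**Lemma 2 (Approximate separation).** *Fix $\varepsilon\in(0,1)$. Given a rational $q$, one can in polynomial time either find a distinct $C$ with $q(C)>c(C)$, or conclude that $q(C)\le(1+\varepsilon)c(C)$ for all distinct $C$.*

*Proof.* Put $d_e=\alpha_e-\beta_e=2s_e-1$ and $\pi_v=c(\{v\})-q_v$. Then

$$
h(C):=c(C)-q(C)=\pi(C)-\sum_{e\subseteq C}d_e .
$$

If some $\pi_v<0$, return $\{v\}$. Assume from now on that $\pi\ge0$.

We construct a polynomial list of distinct sets with the following property. For every nonempty distinct $C^*$, some listed $C$ satisfies

$$
h(C)\le h(C^*)+\varepsilon c(C^*). \tag{4}
$$

This suffices: either a listed set has $h<0$, or (4) gives the stated conclusion.

Write $\kappa=|C^*|$ and $c^*=c(C^*)$. Call a pair *positive* if $s_e>1/2$, and let $N[u]$ consist of $u$ and its positive neighbors. Positive pairs have $\alpha_e\ge1/4$, and all other pairs have $\beta_e\ge1/4$. Hence

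$$
\sum_{u\in C^*}|N[u]\,\triangle\, C^*|\le8c^*. \tag{5}
$$

*Case 1: $c^*\le\varepsilon\kappa^2/64$.* By (5), some $u\in C^*$ has $a:=|N[u]\triangle C^*|\le8c^*/\kappa$. Thus $a^2\le\varepsilon c^*$.

Expand $h$ around $\mathbf 1_{N[u]}$. With $\xi=\mathbf 1_C-\mathbf 1_{N[u]}$, we have

$$
h(C)=h_u(C)-\sum_{e=vw}d_e\xi_v\xi_w ,
$$

where $h_u$ is affine in $\mathbf 1_C$. If $C$ has the same values of $|C|$ and $|C\cap N[u]|$ as $C^*$, the last sum is at most $a^2/2$ in absolute value. A minimizer of $h_u$ among such distinct sets therefore satisfies (4). We list these minimizers for all $u$ and all counts, using Lemma 1.

*Case 2: $c^*>\varepsilon\kappa^2/64$.* Put $\eta=\varepsilon^2/192$, so that $\eta\kappa^2<\varepsilon c^*/3$. Because $\pi\ge0$, deleting elements from a set raises $h$ by at most the number of positive pairs lost.

First delete from $C^*$ every $v$ with $|N[v]|>(1+24/\varepsilon)\kappa$. By (5), there are at most $\varepsilon c^*/(3\kappa)$ of them. The remaining set $C'$ has $h(C')\le h(C^*)+\varepsilon c^*/3$.

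Next start with $Z=\emptyset$. While some $v\in C'$ has $|(N[v]\cap C')\setminus Z|\ge\eta\kappa$, add $N[v]$ to $Z$. There are at most $1/\eta$ steps, so $|Z|\le\Gamma\kappa$ with $\Gamma=(1+24/\varepsilon)/\eta$. At termination, at most $\eta\kappa^2$ positive pairs of $C'$ meet $C'\setminus Z$. Therefore

$$
h(C'\cap Z)\le h(C^*)+2\varepsilon c^*/3 .
$$

Apply Proposition 1 with $\delta=\eta/\Gamma^2$ to the matrix $(d_{vw})_{v,w\in Z}$ with zero diagonal. If two subsets of $Z$ meet every $X_j$ and $Y_j$ in the same numbers of elements, their values of $\sum_{e\subseteq C}d_e$ differ by at most $\delta|Z|^2\le\eta\kappa^2$. Among distinct subsets of $Z$ with the counts of $C'\cap Z$, a minimizer of $\pi$ therefore satisfies (4).

We list these minimizers for all count vectors and all unions $Z$ of at most $1/\eta$ neighborhoods. The list has size $m^{\operatorname{poly}(1/\varepsilon)}$ and does not depend on $C^*$. ∎

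*Proof of Theorem 2.* For a rational target $\gamma$, run the ellipsoid method for rational polyhedra [23] on the dual constraints together with $q(V)\ge\gamma$. Use Lemma 2 to separate the dual constraints. After polynomially many queries, one of two things happens.

- A query with $q(V)\ge\gamma$ yields no violated set. Then $q/(1+\varepsilon)$ is dual feasible, with value at least $\gamma/(1+\varepsilon)$.
- The returned inequalities are inconsistent with $q(V)\ge\gamma$. Restrict (2) to the returned sets and the singletons. This program is feasible and has polynomial size. By duality its optimum is less than $\gamma$.

Bisect on $\gamma$, starting from $q=0$ at $\gamma=0$ and the singleton solution at $\gamma=m^2$. The optimum of any restriction of (2) has polynomial bit length, so it is either zero or at least $2^{-\operatorname{poly}}$. Polynomially many steps thus give feasible $z$ and $q$ with $\operatorname{val}(z)\le(1+\varepsilon)^2q(V)$. Rescaling $\varepsilon$ completes the proof. ∎

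## Appendix B. Theoretical Analysis of the Rounding

In this appendix the conflict graph is arbitrary.

**Elementary properties.** The function $G$ is increasing and concave on $[0,1]$. The function $F$ is increasing and convex, with $F(1/2)=1/2$, $F(1)=3/2$ and $F'\le9/4$. Convexity gives $F(x)+F(1-x)\ge1$, and hence

$$
g(x)\le G(1-x)\le1\qquad(x\ge1/2). \tag{6}
$$

The function $g$ is nonincreasing on $[1/2,1]$. Indeed, where it is positive it equals $(1+x-3x^2)/(1-x^2)$, whose derivative has the sign of $1-4x+x^2<0$.

As a function of $y=1-x$, the quantity $P=1-F(x)$ is increasing and concave. It equals $-1/2$ at $y=0$ and $1/2$ at $y=1/2$. It vanishes at $y_0=(5-\sqrt{13})/6<6/25$. By concavity,

$$
P\ge2y-\tfrac12\quad(0\le y\le\tfrac12),\qquad 1+2P\ge y/y_0\quad(0\le y\le y_0). \tag{7}
$$

**Lemma 3.** *Every set $K(u,C,\tau)$ is distinct.*

*Proof.* Suppose that it contains conflicting observations $v$ and $w$. No support set contains both, so $y_{uv}+y_{uw}\le1$, and we may assume $v\notin C$. Then $v$ is a match, so $x_{uv}<1/2$ and $\tau\ge G(x_{uv})$. It follows that $y_{uw}\le x_{uv}<1/2$. By (6),

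$$
g(x_{uw})\le G(y_{uw})\le G(x_{uv})\le\tau .
$$

Thus $w$ is a non-match, a contradiction. ∎

**Triples.** For a pivot $u$, draw $C\ni u$ with probability $z_C$, and independently draw $\tau$ uniformly from $[0,1)$. Let $K_u=K(u,C,\tau)$. By construction, $\Pr(v\in K_u)=p(x_{uv})$.

Fix three different observations, numbered $1,2,3$, and let $\{i,j,k\}=\{1,2,3\}$. *Pair $i$* is the pair that omits observation $i$. Denote its distance by $x_i$, and put

$$
y_i=1-x_i,\qquad P_i=1-F(x_i),\qquad p_i=\max\{P_i,0\}.
$$

Let $t$ be the total $z$-weight of sets containing all three observations. Then

$$
y_j+y_k-1\le t\le y_i. \tag{8}
$$

Let $M_i$, $J_i$ and $X_i$ be the probabilities that $K_i$ contains at least one, both, and exactly one of the other two observations. Pivot $i$ belongs to pairs $j$ and $k$, so

$$
M_i=J_i+X_i,\qquad M_i+J_i=p_j+p_k,\qquad \max\{p_j,p_k\}\le M_i\le1 .
$$

For $\lambda=1$, pair $i$ contributes $\alpha A_i+\beta B_i$ to the expected surplus of pivot $i$ under $b^{\rm II}$. Here $\alpha,\beta$ are the costs of that pair, and

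$$
\begin{aligned}
A_i&=2F(x_i)M_i-X_i=p_j+p_k-2P_iM_i,\\
B_i&=(1+2P_i)M_i-J_i=X_i+2P_iM_i=2(1+P_i)M_i-p_j-p_k .
\end{aligned} \tag{9}
$$

**Lemma 4.** *For each $i$:*

$$
\text{(a) } J_i\le\tfrac53t,\qquad \text{(b) } X_i\le\tfrac94x_i,\qquad \text{(c) } B_i\ge2p_iM_i .
$$

*Proof.* (a) If pairs $j$ and $k$ are both long, neither observation can be added to $C$, so $J_i\le t$.

An observation at short distance $a$ is added to $C$ with probability

$$
a-F(a)=\frac{a(1-2a)}{1+a}\le\frac{1-2a}3 .
$$

If both pairs are short, (8) therefore gives $J_i\le t+\frac23(1-x_j-x_k)\le\frac53t$.

Suppose pair $j$ is short and pair $k$ is long. For both observations to lie in $K_i$ but not both in $C$, the nearer one must be outside $C$. By (6), we also need $G(x_j)\le\tau<G(y_k)$. This is impossible unless $y_k>x_j$. In that case its probability is at most

$$
x_j\big(G(y_k)-G(x_j)\big)\le\frac{3x_j}{(1+x_j)^2}(y_k-x_j)\le\tfrac23t ,
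$$

using concavity of $G$ and (8).

(b) Call the other two observations $v$ and $w$, ordered so that $\delta=x_{iw}-x_{iv}\ge0$. For fixed $\tau$, membership in $K_i$ is nonincreasing in the distance from the pivot and nondecreasing in membership in $C$. Hence the event $\{w\in K_i,\ v\notin K_i\}$ implies $\{w\in C,\ v\notin C\}$. Let $\omega$ be the probability of the latter event. Then

$$
\omega+\delta=\Pr(v\in C,\ w\notin C)\le x_{vw}=x_i .
$$

Consequently $X_i\le p(x_{iv})-p(x_{iw})+2\omega\le\frac94\delta+2\omega\le\frac94x_i$.

(c) If $P_i\ge0$, this follows from (9). Otherwise $y_i<y_0$, and by (7) it suffices to show $J_i\le(y_i/y_0)M_i$.

If pair $j$ or $k$ is short, then $M_i\ge1/2$, and (a) gives $J_i\le\frac53y_i\le y_i/(2y_0)$.

If both are long, assume $g(x_j)\le g(x_k)$. Then $J_i=t\,g(x_j)$ and $M_i\ge y_jg(x_j)$. Either $g(x_j)=0$, or $y_j>y_0$. In both cases the bound follows from $t\le y_i$. ∎

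The next lemma is the central inequality.

**Lemma 5.** $\ \sum_{i=1}^3\min\{A_i,B_i\}\ge0$.

*Proof.* Since $P_i\le p_i$ and $M_i\le\min\{1,p_j+p_k\}$, we have

$$
A_i\ge p_j+p_k-2p_i,\qquad A_i\ge(1-2p_i)(p_j+p_k). \tag{10}
$$

The first bound gives $A_1+A_2+A_3\ge0$. Lemma 4(c) gives $B_1+B_2+B_3\ge0$. It also gives $B_2+B_3\ge2p_1(p_2+p_3)$, so the second bound yields $A_1+B_2+B_3\ge0$.

By symmetry, it remains to bound $\Sigma=A_1+A_2+B_3$. Assume $p_1\ge p_2$ and put $\sigma=p_1+p_2$. By (9),

$$
\Sigma/2\ge p_3+(1+P_3)M_3-p_1M_1-p_2M_2. \tag{11}
$$

*Case 1: pair 3 is short.* Then $p_3=P_3>1/2$, and (11) gives $\Sigma/2\ge\frac12+\frac32p_1-2p_1\ge0$.

*Case 2: $\sigma\le1$.* By (10) and $B_3\ge2p_1p_3$,

$$
\Sigma\ge\sigma-4p_1p_2+2p_3(1-p_2)\ge\sigma-\sigma^2\ge0 .
$$

*Case 3: pair 2 is long and $P_3\ge0$.* Now $B_3=X_3+2p_3M_3\ge p_1-p_2+2p_1p_3$. Since $p_2\le1/2$, (10) gives

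$$
\Sigma\ge2p_1(1-2p_2)+2p_3(1-p_2)\ge0 .
$$

*Case 4: none of the above.* Then $\sigma>1$ and pair 3 is long. Moreover, either $p_3=0$ or pairs 1 and 2 are both short. Abbreviate $y=y_3\le1/2$, $P=P_3$, $g=g(x_3)$ and $p=p_3=gy$.

We have $J_1,J_2\ge tg$. This is trivial if $g=0$. Otherwise pairs 1 and 2 are short, and each of these two pivots keeps all three observations whenever $C$ contains them and $\tau<g$. Hence

$$
M_1\le p_2+g(y-t),\qquad M_2\le p_1+g(y-t).
$$

Lemma 4(a) gives $M_3\ge\sigma-5t/3$, and so $\sigma\le1+5t/3$. Substituting in (11) and using $2p_1p_2\le\sigma^2/2$, we obtain

$$
\Sigma/2\ge\Psi(\sigma,t):=p+(1+P)\Big(\sigma-\frac{5t}3\Big)-\frac{\sigma^2}2-\sigma g(y-t).
$$

We show that $\Psi\ge0$ for $0\le t\le y$ and $1\le\sigma\le1+5t/3$. It is concave in $\sigma$, so it suffices to check the two endpoints.

At $\sigma=1$,

$$
\Psi=gt+(1+P)(1-5t/3)-\tfrac12 ,
$$

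which is affine in $t$. At $t=0$ it equals $P+1/2\ge0$. At $t=y$, (7) bounds it below by $p+y(7-20y)/6$. This is nonnegative for $y\le7/20$. For $7/20\le y\le1/2$, it is at least

$$
2y-\frac12+\frac{7-20y}{12}=\frac y3+\frac1{12}>0 .
$$

Along $\sigma=1+5t/3$, the derivative of $\Psi$ in $t$ is $-\frac53\sigma-\frac53g(y-t)+\sigma g<0$. The minimum is thus at $t=y$, where

$$
\Psi=p+1+P-\tfrac12(1+5y/3)^2 .
$$

This is concave in $y$ on each of $[0,y_0]$ and $[y_0,1/2]$. It equals $0$ at $y=0$, exceeds $1-\frac12(7/5)^2>0$ at $y=y_0$, and equals $2-121/72>0$ at $y=1/2$. It is therefore nonnegative throughout. ∎

We now include the affinities. Let $T_i$ be the contribution of pair $i$ to the expected surplus of pivot $i$ under $b^{\rm II}$.

**Lemma 6.** *For both $r=1$ and $r=2$, we have $T_1+T_2+T_3\ge0$.*

*Proof.* Let $s$ denote the affinity of pair $i$, and put $\mu_i=\min\{A_i,B_i\}$. For $r=1$, we have $T_i=sA_i+(1-s)B_i\ge\mu_i$, so Lemma 5 applies.

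For $r=2$, we have $T_i=s^2A_i'+(1-s)^2B_i'$, where

$$
A_i'=3F(x_i)M_i-X_i=\tfrac32A_i+\tfrac12X_i,\qquad B_i'=\tfrac32B_i+\tfrac12J_i .
$$

Here $A_i'\ge A_i$, $B_i'\ge0$ and $A_i'+B_i'=\frac72M_i$. Also $\mu_i\le M_i$, because $A_i+B_i=2M_i$. We claim that

$$
T_i\ge\min\{\mu_i,\tfrac79M_i\}\qquad\text{and}\qquad T_i\ge-\tfrac38p_i. \tag{12}
$$

Both are clear if $M_i=0$, so assume $M_i>0$.

Consider the first bound. If $\mu_i<0$, then $\mu_i=A_i$ and $T_i\ge\min\{0,A_i'\}\ge\mu_i$. If $\mu_i\ge0$, then $A_i',B_i'\ge\frac32\mu_i$. Minimizing over $s$ gives

$$
T_i\ge\frac{A_i'B_i'}{A_i'+B_i'}\ge\frac32\mu_i\Big(1-\frac{3\mu_i}{7M_i}\Big).
$$

The last expression is increasing in $\mu_i$ on $[0,M_i]$, and is at least $\mu_i$ when $\mu_i\le\frac79M_i$. This proves the first bound.

For the second, we may assume $A_i'<0$. Writing $x=x_i$, this forces $3F(x)<1$. By $M_i\ge X_i$ and Lemma 4(b),

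$$
-T_i\le-A_i'\le\tfrac94x\big(1-3F(x)\big)\le\tfrac38\big(1-F(x)\big)=\tfrac38p_i .
$$

After clearing denominators, the last inequality reads

$$
54x^3-9x^2-5x+1=54x\big(x-\tfrac14\big)^2+\big(18x^2-\tfrac{67}8x+1\big)\ge0 .
$$

It holds because the final quadratic has negative discriminant. This proves (12).

If $\mu_i\le\frac79M_i$ for all $i$, then (12) and Lemma 5 finish the proof. Otherwise some $T_i\ge\frac79M_i$, while

$$
T_j+T_k\ge-\tfrac38(p_j+p_k)\ge-\tfrac34M_i .
$$

The sum is again nonnegative. ∎

*Proof of Theorem 3.* Fix a nonempty $R\subseteq V$. We first show that step 3 of Algorithm 1 can proceed for both families.

The support sets containing both endpoints of $e$ have total weight $y_e$. Those containing exactly one have total weight $2x_e$. Hence

$$
\sum_Cz_C\,\Delta_R^{b^{\rm I}}(C\cap R)=\sum_{e\subseteq R}\big[(1+x_e)b_e^{\rm I}-2x_e\alpha_e-y_e\beta_e\big]=0 .
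$$

Empty intersections contribute zero, and some support set meets $R$. Thus some nonempty intersection has nonnegative surplus.

For the second family, expand

$$
\sum_{u\in R}\mathbb E\,\Delta_R^{b^{\rm II}}(K_u\cap R) \tag{13}
$$

over pivots and pairs. A pair $e$ that contains the pivot contributes

$$
\alpha_e\big[2\lambda F(x_e)-1+p(x_e)\big]+\beta_e\big[\lambda(3-2F(x_e))-p(x_e)\big].
$$

Both brackets are nonnegative, since $1-p\le F$, $0\le p\le3-2F$ and $\lambda\ge1$. The remaining terms group into triples, each of which has nonnegative sum by Lemma 6. So (13) is nonnegative, and some outcome $K_u\cap R$ has nonnegative surplus. This set contains $u$ and is distinct by Lemma 3.

Each pair is charged exactly once, when the first of its endpoints leaves $R$. The two fusions therefore cost at most $\sum_eb_e^{\rm I}$ and $\sum_eb_e^{\rm II}$, respectively. Direct substitution in (3) gives

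$$
b_e^{\rm I}+\frac1{3\lambda}b_e^{\rm II}=2(\alpha_ex_e+\beta_ey_e).
$$

The cheaper fusion thus costs at most

$$
\frac{6\lambda}{3\lambda+1}\operatorname{val}(z).
$$

The factor equals $3/2$ for $\lambda=1$ and $18/11$ for $\lambda=3/2$. ∎
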